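# A Short Proof of the Module Theorem for the General Theory of Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The module theorem of Babb and Lee says that, for two joinable first-order modules, the stable models of the join are the unions of compatible stable models of the two modules. Its proof depends on the splitting lemma of Ferraris *et al.*, which in turn rests on a series of inductive lemmas. We give a short, self-contained proof of the theorem under its original hypotheses. The idea is to let different occurrences of a predicate have different extents. The central step then reduces to one use of classical monotonicity and one replacement of equivalent subformulas. Apart from these two facts of classical logic, the proof needs a single elementary induction.

## 1 Introduction

A module theorem describes the answer sets of a program in terms of the answer sets of its parts. Such theorems were proved for ground programs by Oikarinen and Janhunen (2008) and Janhunen et al. (2009). Babb and Lee (2012) proved one for first-order sentences under the stable model semantics of Ferraris et al. (2011). It applies to *joinable* modules: the outputs are disjoint, no cycle of positive dependencies involves outputs of both, and neither module defines an output of the other except in a part that they share.

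Babb and Lee deduce their theorem from an extended splitting theorem, which they deduce from the splitting lemma of Ferraris et al. (2009). The difficulty lies in that lemma. The simplest complete proof of it that we know is by Harrison and Lifschitz (2016), who adapt the original argument to infinitary formulas. It uses four lemmas proved by induction on formulas. One of them tracks two kinds of nonnegated occurrences simultaneously, and another carries a hypothesis about the dependency graph through the induction.

These lemmas serve one purpose. Suppose that a model is shown to be unstable by shrinking some of its predicates. One has to show that all these predicates outside a suitable strongly connected component can be restored to their original extents. Like the earlier proofs, ours establishes this fact, but it restores the predicates in two stages:

1. Restore their positive occurrences. This preserves truth, by classical monotonicity.
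2. Restore their other occurrences. This changes nothing, because each of them now lies in a subformula whose value is already fixed by the model.

No induction involves the dependency graph, no splitting result is assumed, and formulas are not grounded.

Section 2 recalls the definitions. Section 3 introduces labelings of occurrences and states the two results about them that we need. Section 4 states the module theorem and compares the proof with earlier work, and Section 5 gives an example. All proofs are in Appendix A.

## 2 Preliminaries

### *2.1 Review: The Operator SM*

Formulas are built from atomic formulas, including $\bot$ and equalities, using $\wedge,\vee,\to,\forall,\exists$. We abbreviate $F\to\bot$ as $\neg F$, and $\neg\bot$ as $\top$. Lists of predicate constants are finite and are identified with sets.

For a list $\mathbf p$ of distinct predicate constants and a matching list $\mathbf u$ of predicate variables, Ferraris et al. (2011) define $\mathrm{SM}[F;\mathbf p]$ as

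$$F\wedge\neg\exists\mathbf u\,\big((\mathbf u<\mathbf p)\wedge F^*(\mathbf u)\big).$$

Here $\mathbf u<\mathbf p$ says that each $u_i$ is contained in $p_i$ and that at least one inclusion is proper. The operation $*$ replaces $p_i(\mathbf t)$ by $u_i(\mathbf t)$, leaves other atomic formulas unchanged, commutes with $\wedge,\vee,\forall,\exists$, and satisfies

$$(A\to B)^*=(A^*\to B^*)\wedge(A\to B).$$

### *2.2 Review: Dependency Graph*

An occurrence in $F$ is *positive* if it lies in the antecedents of an even number of implications of $F$, and *strictly positive* if it lies in none. The strictly positive occurrences of implications are the *rules* of $F$. A formula is *negative on* $\mathbf p$ if no member of $\mathbf p$ occurs strictly positively in it.

We use the same graph as Babb and Lee, which is due to Lee and Palla (2012).

*Definition 1* (*Dependency Graph*)
The vertices of $\mathrm{DG}[F;\mathbf p]$ are the members of $\mathbf p$. An edge leads from $p$ to $q$ when $F$ has a rule $A\to B$ such that

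- $p$ occurs strictly positively in $B$, and
- some positive occurrence of $q$ in $A$ lies in no subformula of $A$ that is negative on $\mathbf p$.

### *2.3 Review: First-Order Modules*

The following notions are from (Babb and Lee 2012). A *module* of a signature $\sigma$ is a triple $\mathbf F=(F,\mathcal I,\mathcal O)$. Here $F$ is a sentence of $\sigma$, and $\mathcal I$ (inputs) and $\mathcal O$ (outputs) are disjoint lists of predicate constants of $\sigma$ that together include all those occurring in $F$. We write $\mathrm{SM}[\mathbf F]$ for $\mathrm{SM}[F;\mathcal O]$.

*Definition 2* (*Joinability and Join*)
Modules $\mathbf F_1=(F_1\wedge H,\mathcal I_1,\mathcal O_1)$ and $\mathbf F_2=(F_2\wedge H,\mathcal I_2,\mathcal O_2)$ are *joinable* when

- (J1) $\mathcal O_1$ and $\mathcal O_2$ are disjoint;
- (J2) every strongly connected component of $\mathrm{DG}[F_1\wedge F_2\wedge H;\ \mathcal O_1\cup\mathcal O_2]$ is contained in $\mathcal O_1$ or in $\mathcal O_2$;
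- (J3) $F_1$ is negative on $\mathcal O_2$, and $F_2$ is negative on $\mathcal O_1$.

Their *join* $\mathbf F_1\sqcup\mathbf F_2$ is then

$$\big(F_1\wedge F_2\wedge H,\ (\mathcal I_1\cup\mathcal I_2)\setminus(\mathcal O_1\cup\mathcal O_2),\ \mathcal O_1\cup\mathcal O_2\big).$$

For $\mathbf c\subseteq\sigma$, a $\mathbf c$-*partial interpretation* is the restriction to $\mathbf c$ of an interpretation of $\sigma$. Two partial interpretations are *compatible* if they have the same universe and agree on the constants that both interpret. Their *union* interprets the constants of both, as they do. The set of object, function and predicate constants occurring in $F$ is written $\mathbf c(F)$.

## 3 Labeling Occurrences

Fix a partial interpretation $I$ that interprets all constants under discussion. We use relations on its universe as predicate symbols that denote themselves. A relation of arity 0 is a truth value.

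*Definition 3* (*Labeling*)
A *labeling* $\lambda$ of a formula $F$ assigns to each occurrence of a predicate constant $p$ in $F$ a subset of $p^I$, called its *label*. The occurrence is *full* if its label is $p^I$.

Occurrences of subformulas inherit the labeling. We define $F^\lambda$ in the same way as $F^*$. An atom $p(\mathbf t)$ with label $R$ becomes $R(\mathbf t)$, while $\bot$ and equalities are unchanged. The operation commutes with $\wedge,\vee,\forall,\exists$, and

$$(A\to B)^\lambda=(A^\lambda\to B^\lambda)\wedge(A\to B).$$

Each occurrence of a predicate constant in $F$ gives exactly one labeled atom in $F^\lambda$, lying in the same number of antecedents. In classical logic, $\wedge,\vee,\forall,\exists$ are monotone, and $\to$ is monotone in its consequent and antitone in its antecedent. So the usual monotonicity principle applies:

> **(M)** Enlarging the labels of positive occurrences in a sentence $F$ preserves $I\models F^\lambda$.

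*Lemma 1*
For any formula $F$ and labeling $\lambda$ of $F$, the following hold in $I$ for all values of the free variables:

(a) $F^\lambda\to F$;

(b) $F^\lambda\leftrightarrow F$, if all strictly positive occurrences of predicate constants in $F$ are full.

The operator SM uses only labelings that treat all occurrences of a predicate alike. Let $U$ be a family of sets $U_p\subseteq p^I$, one for each predicate constant $p$ interpreted by $I$. We regard $U$ as the labeling that gives every occurrence of $p$ the label $U_p$, and we put

$$\Delta(U)=\{p : U_p\neq p^I\}.$$

*Definition 4* (*Witness*)
A family $U$ is a *witness* for a sentence $F$ if $\Delta(U)\neq\emptyset$ and $I\models F^U$.

The values of $\mathbf u$ satisfying $\mathbf u<\mathbf p$ correspond to the families $U$ with $\emptyset\ne\Delta(U)\subseteq\mathbf p$, and $F^*(\mathbf u)$ then has the same truth value as $F^U$. The definition of SM can therefore be read as follows:

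$$I\models\mathrm{SM}[F;\mathbf p]\quad\text{iff}\quad I\models F\text{ and }F\text{ has no witness }U\text{ with }\Delta(U)\subseteq\mathbf p. \tag{1}$$

The two-stage argument from the introduction proves the next statement.

*Proposition 1* (*One Component Suffices*)
If a sentence $F$ has a witness $U$ with $\Delta(U)\subseteq\mathbf p$, then it has a witness $V$ such that $\Delta(V)$ is contained in a strongly connected component of $\mathrm{DG}[F;\mathbf p]$.

## 4 The Module Theorem

### *4.1 Statement of the Theorem*

The following is Theorem 4 of (Babb and Lee 2012), with the shared sentence $H$ shown explicitly.

*Theorem 1* (*Module Theorem*)
For $i=1,2$, let $\mathbf F_i=(F_i\wedge H,\mathcal I_i,\mathcal O_i)$ be a module of $\sigma$, and let $I_i$ be a $\mathbf c_i$-partial interpretation, where $\mathbf c(F_i\wedge H)\cup\mathcal O_i\subseteq\mathbf c_i\subseteq\sigma$. If $\mathbf F_1,\mathbf F_2$ are joinable and $I_1,I_2$ are compatible, then

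$$I_1\cup I_2\models\mathrm{SM}[\mathbf F_1\sqcup\mathbf F_2]\quad\text{iff}\quad I_1\models\mathrm{SM}[\mathbf F_1]\ \text{ and }\ I_2\models\mathrm{SM}[\mathbf F_2].$$

Our proof does not use (J1). It therefore also proves the extended splitting theorem (Babb and Lee 2012, Theorem 3), in which the two lists of intensional predicates may overlap. Taking $F_1=F_2=\top$ gives the splitting lemma.

### *4.2 Relation to Earlier Proofs*

Several ingredients are not new. Proposition 1 expresses the content of the splitting lemma, and the plan of confining a witness to a final part of the graph comes from (Ferraris et al. 2009; Harrison and Lifschitz 2016). The same plan appears in the theory of loop formulas (Ferraris et al. 2006). For labelings given by families $U$, Lemma 1 is standard; compare Lemmas 1 and 2 of Harrison and Lifschitz. Interpreting positive and negative occurrences separately is a familiar device in work on the well-founded semantics, for instance in (Denecker and Ternovska 2008).

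Our contribution is to observe that Lemma 1 holds occurrence by occurrence, and to use this to pass from one witness to another through a mixed labeling. We have not found that argument in earlier proofs of splitting. The table shows what it saves.

| Harrison and Lifschitz (2016) | This paper |
|---|---|
| Lemmas 1 and 2: basic inductions on reducts | Lemma 1 |
| Lemma 3: simultaneous induction on reducts, for positive nonnegated and negative nonnegated atoms | The classical principle (M) suffices |
| Lemma 4: a further induction, with a hypothesis on the graph, using Lemmas 2 and 3 | One replacement of equivalents |
| Lemma 5: choice of a closed set of vertices | The same idea |
| Splitting lemma, Lemma 6, splitting theorem | The few lines of Section A.3 |
| Propositions 1, 2 and 4: extensional atoms, and transfer to first-order sentences by grounding | Not needed |

Their results also cover infinitary formulas, which we do not treat. On the other hand, their graph disregards only occurrences under negation, so it can have more edges than the graph in Theorem 1. Our argument handles Definition 1 directly.

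## 5 Example: Restoring a Predicate in Two Stages

Let $H$ be $\top$, and let

$$F_1=(p\wedge\neg\neg q\to p),\qquad F_2=(p\vee q\to q),$$

with $\mathcal O_1=\mathcal I_2=\{p\}$ and $\mathcal O_2=\mathcal I_1=\{q\}$. The dependency graph has an edge from $q$ to $p$ and a loop at each vertex. It has no edge from $p$ to $q$, because $\neg\neg q$ is negative on $\{p,q\}$. The modules are joinable.

Let $I$ make both atoms true. The family $U$ that makes both false is a witness for $F_1\wedge F_2$. We keep $p$ false and restore $q$, starting with its only positive occurrence, the consequent of $F_2$.

| Labeling | Labeled implication obtained from $F_2$ |
|---|---|
| $U$ | $\bot\vee\bot\to\bot$ |
| $\lambda$: the positive occurrence of $q$ restored | $\bot\vee\bot\to\top$ |
| $V$: all occurrences of $q$ restored | $\bot\vee\top\to\top$ |

After the first stage, Lemma 1(b) applies to $F_2$. It applies to $\neg\neg q$ under every labeling. These two subformulas contain the other occurrences of $q$, so the second stage has no effect. Thus $V$ is a witness with $\Delta(V)=\{p\}$, and the instability of $I$ is traced to the first module.

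The order of the stages matters. The opposite order would pass through the false formula $\bot\vee\top\to\bot$.

## 6 Conclusion

The module theorem for joinable first-order modules follows from one elementary property of the operation $*$, once that property is stated for individual occurrences. The proof also explains the two clauses in the definition of an edge. If either clause fails for a positive occurrence in the antecedent of a rule, that occurrence cannot influence the second stage of restoration.

## Appendix A Proofs

### *A.1 Proof of Lemma 1*

*Lemma 1*
For any formula $F$ and labeling $\lambda$ of $F$, the following hold in $I$ for all values of the free variables: (a) $F^\lambda\to F$; (b) $F^\lambda\leftrightarrow F$, if all strictly positive occurrences of predicate constants in $F$ are full.

*Proof*
We use induction on $F$. The atomic case holds by Definition 3, and the cases of $\wedge,\vee,\forall,\exists$ are immediate from the induction hypothesis. Let $F$ be $A\to B$. Then (a) holds because $F$ is a conjunct of $F^\lambda$. For (b), suppose that $A\to B$ holds. By (a) for $A$ and (b) for $B$,

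$$A^\lambda\ \Rightarrow\ A\ \Rightarrow\ B\ \Rightarrow\ B^\lambda,$$

so both conjuncts of $F^\lambda$ hold. ∎

### *A.2 Proof of Proposition 1*

*Proposition 1*
If a sentence $F$ has a witness $U$ with $\Delta(U)\subseteq\mathbf p$, then it has a witness $V$ such that $\Delta(V)$ is contained in a strongly connected component of $\mathrm{DG}[F;\mathbf p]$.

*Proof*
Among the finitely many strongly connected components that meet $\Delta(U)$, choose one, $C$, from which none of the others is reachable. Then no edge leads from $C$ to $\Delta(U)\setminus C$. Put $V_p=U_p$ for $p\in C$, and $V_p=p^I$ otherwise. Since $\Delta(V)=\Delta(U)\cap C$ is a nonempty subset of $C$, it remains to show that $I\models F^V$.

*Stage 1.* Let $\lambda$ label the positive occurrences in $F$ according to $V$, and the others according to $U$. Since $I\models F^U$ and $U_p\subseteq V_p$ for all $p$, (M) gives $I\models F^\lambda$.

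*Stage 2.* Consider an occurrence at which $\lambda$ and $V$ differ. It is a nonpositive occurrence of some $q\in\Delta(U)\setminus C$. Let $A\to B$ be the outermost implication that has it in the antecedent. Then $A\to B$ is a rule of $F$, and the occurrence is positive in $A$. As no edge leads from $C$ to $q$, Definition 1 leaves two cases.

- *$B$ is negative on $C$.* Let $N$ be the rule $A\to B$. The strictly positive predicate occurrences in $N$ are of constants outside $C$, so they are full under $V$. They are positive in $F$, so they are also full under $\lambda$.
- *The occurrence lies in a subformula $N$ of $A$ that is negative on $\mathbf p$.* The strictly positive predicate occurrences in $N$ are of constants outside $\mathbf p$. They are full under $U$ and $V$, hence also under $\lambda$.

In either case $N$ contains the given occurrence, and by Lemma 1(b) both $N^\lambda$ and $N^V$ are equivalent to $N$ in $I$, for all values of the free variables.

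Choose such an $N$ for each occurrence at which $\lambda$ and $V$ differ. The maximal ones among them do not overlap, and $\lambda$ agrees with $V$ outside them. Thus $F^V$ is obtained from $F^\lambda$ by replacing subformulas $N^\lambda$ with their equivalents $N^V$. Hence $I\models F^V$. ∎

### *A.3 Proof of Theorem 1*

*Theorem 1*
For $i=1,2$, let $\mathbf F_i=(F_i\wedge H,\mathcal I_i,\mathcal O_i)$ be a module of $\sigma$, and let $I_i$ be a $\mathbf c_i$-partial interpretation, where $\mathbf c(F_i\wedge H)\cup\mathcal O_i\subseteq\mathbf c_i\subseteq\sigma$. If $\mathbf F_1,\mathbf F_2$ are joinable and $I_1,I_2$ are compatible, then

$$I_1\cup I_2\models\mathrm{SM}[\mathbf F_1\sqcup\mathbf F_2]\quad\text{iff}\quad I_1\models\mathrm{SM}[\mathbf F_1]\ \text{ and }\ I_2\models\mathrm{SM}[\mathbf F_2].$$

*Proof*
Let $I=I_1\cup I_2$ and $F=F_1\wedge F_2\wedge H$. All constants of $\mathrm{SM}[\mathbf F_i]$ belong to $\mathbf c_i$, so we may replace each $I_i$ on the right by $I$. Both sides then imply $I\models F$, which we assume.

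If $\Delta(U)\subseteq\mathcal O_1$, then (J3) and Lemma 1(b) give $I\models F_2^U$, so $U$ is a witness for $F_1\wedge H$ iff it is a witness for $F$. The same holds with the indices exchanged. By (1), therefore,

- the left side says that $F$ has no witness $U$ with $\Delta(U)\subseteq\mathcal O_1\cup\mathcal O_2$;
- the right side says that $F$ has no witness $U$ with $\Delta(U)\subseteq\mathcal O_1$ or $\Delta(U)\subseteq\mathcal O_2$.

The first statement clearly implies the second. The second implies the first by Proposition 1 and (J2). ∎
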